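# Sharp Size Bounds for Simplicial-Map Neural Networks with a Small Prescribed Margin in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** A simplicial-map neural network is built on a triangulated convex polytope, and its width is proportional to the number of simplices. We ask how many simplices are needed to classify correctly the Euclidean ball of radius $\rho\delta$ around each of $n$ points of $\mathbb R^d$, where $\delta$ is the distance between classes. Firstly, we show that, for large $d$, a dataset with two labels and only $8d^3$ points requires $e^{(1-o(1))\rho^2d}/(d+5)$ simplices, whatever the triangulation and the values at its vertices. Secondly, we give a matching construction for arbitrary datasets. For a fixed number of labels, the worst-case size is $e^{(1+o(1))\rho^2d}$ when $\rho\to0$, $n\ge 9d^3$ and $\rho^2d\ge(\log n)^{32}$. Finally, when $n\ge 9d^3$ is polynomial in $d$, the threshold for polynomial size is $\rho=d^{-1/2+o(1)}$.

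**Keywords:** simplicial map; neural network; adversarial examples; triangulation; lower bound

## 1. Introduction

A classifier can fit its data perfectly and still change its answer under a small perturbation of the input [1]. Paluzo-Hidalgo, Gonzalez-Diaz, Gutiérrez-Naranjo and Heras [2] studied this problem with simplicial maps. They proved that every labelled dataset is classified by a simplicial-map neural network that resists sufficiently small attacks. Their construction subdivides a Delaunay complex barycentrically, and each subdivision multiplies the number of simplices by $(d+1)!$. Later work reduced the architecture [3] and made it trainable [4], identifying size as an obstacle in high dimension. We know of no earlier result showing that robustness forces these networks to be large.

Here we measure the cost of a *margin*: the ball of radius $r$ around each data point must receive the label of that point. Write $r=\rho\delta$, where $\delta$ is the distance between classes. For a fixed number of labels, the worst-case number of simplices is
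$$\exp\big((1+o(1))\,\rho^2d\big)$$
provided that $\rho\to0$, $n\ge9d^3$ and $\rho^2d\ge(\log n)^{32}$ (Theorem 3). The upper bound needs no assumption on the diameter or the position of the data.

The notion of robustness in [2] is different, since it lets a network abstain on a thick decision boundary. Our lower bound also limits networks robust in that sense. On our dataset, such a network of subexponential size, resisting attacks of a fixed size, labels an exponentially small fraction of the data distribution. Our upper bounds concern the margin only.

As for related work, ReLU networks achieve every margin below $\delta/2$ with polynomially many parameters [5], and random projections reduce their size when the margin is small [5,6]. Our result therefore separates the two architectures exponentially. Exponential lower bounds are known for linear regions, ReLU networks and decision trees [7–9], but they use infinite or exponentially large sets. Convexity of the cells alone cannot give such a bound for $n$ points, since $n$ Voronoi cells suffice. The law of robustness of Bubeck and Sellke [10] concerns random data like ours and gives a bound of order $nd$ on the number of parameters.

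Several ingredients come from elsewhere. Isoperimetry has been used for adversarial examples [10,11] and for lower bounds in near-neighbor search [12]. Our coordinate maxima are inspired by cross-polytope hashing [13], and the extremal role of random data has a parallel in data-dependent hashing [14]. We also use decoding by linear programming [15], Maurey's sampling argument [16], and random heights like those of the Gaussian–Delaunay tessellation [17].

Section 2 collects definitions and standard facts. The lower bound is proved in Section 3, and the constructions and the main theorem are given in Section 4. Section 5 lists open questions.

## 2. Background

We write $[\![i,j]\!]$ for the integers from $i$ to $j$, $\|\cdot\|$ for the Euclidean norm, and $B(p,r)$ for a closed ball. Logarithms are natural.

**Definition 1.** *A labelled dataset is a finite set $D\subset\mathbb R^d$ partitioned into nonempty classes $D_1,\dots,D_k$, with $k\ge2$. Its separation $\delta(D)$ is the least distance between points of different classes.*

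**Definition 2.** *A simplicial classifier consists of a triangulation $K$ of a $d$-dimensional convex polytope $|K|\subset\mathbb R^d$ and a map $f=(f_0,\dots,f_k):|K|\to\mathbb R^{k+1}$ that is affine on each simplex. A point $x$ has label $\ell$ if $f_\ell(x)>f_i(x)$ for all $i\ne\ell$, where $0$ is the label "unknown". The size of the classifier, $\operatorname{size}K$, is the number of maximal simplices. It is a one-hot network if $f$ sends every vertex to a standard basis vector $e_0,\dots,e_k$.*

A one-hot network is a simplicial map from $K$ to the simplex of labels. By [2] (Definition 11 and Proposition 2), it is computed by a simplicial-map neural network with $(d+1)\operatorname{size}K$ neurons in its first hidden layer. The robust networks of [2], which map to subdivisions of the label simplex, are also simplicial classifiers. We prove lower bounds for all simplicial classifiers and upper bounds with one-hot networks.

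**Definition 3.** *A simplicial classifier has margin $r$ on $D$ if, for all $\ell$ and $p\in D_\ell$, the ball $B(p,r)$ lies in $|K|$ and all its points have label $\ell$. Following [2], it is robust to attacks of size $r$ if no two points with different labels are at distance at most $r$.*

**Definition 4.** *For $0<\rho<1/2$, let $\mathcal S_k(n,d,\rho)$ be the supremum, over datasets $D\subset\mathbb R^d$ with $k$ labels and at most $n$ points, of the least size of a one-hot network with margin $\rho\,\delta(D)$ on $D$.*

Let $\gamma$ be the Gaussian measure $N(0,I/d)$ on $\mathbb R^d$. We use the following facts.

**(F1)** Gaussian isoperimetry [18]: if $Q$ is closed and $\gamma(Q)\ge e^{-r^2d/2}$, then $\gamma(Q+B(0,r))\ge1/2$.

**(F2)** Gaussian concentration [18]: an $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/(2L^2)}$. The mean norm of such a vector in $\mathbb R^t$ lies in $[\sqrt t-1,\sqrt t]$. The mean operator norm of a $t\times d$ standard Gaussian matrix is at most $\sqrt t+\sqrt d$ [19].

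**(F3)** Wendel's theorem [20]: the convex hull of $n$ independent samples from $\gamma$ misses the origin with probability $2^{1-n}\sum_{i<d}\binom{n-1}{i}$.

**(F4)** A polytopal complex with ordered vertices has a *pulling triangulation*, without new vertices, whose restriction to a cell depends only on the face lattice of the cell and the order [21]. A cell combinatorially equivalent to a product of simplices of dimensions $a_1,\dots,a_s$ receives at most $(\sum a_i)!/\prod a_i!$ maximal simplices. Indeed, the product of standard simplices has volume $1/\prod a_i!$, and a full-dimensional lattice simplex has volume at least $1/(\sum a_i)!$.

## 3. An Exponential Lower Bound

In this section, $D_1$ and $D_2$ each consist of $4d^3$ independent samples from $\gamma$. The main point is that a polyhedron with few facets cannot be large and stay far from a whole class.

**Lemma 1.** *With probability tending to $1$ as $d\to\infty$, the following holds for all $r\in(0,1]$. If $Q$ is an intersection of at most $d+3$ open or closed half-spaces and $\gamma(Q)\ge2e^{-r^2d/2}$, then $Q$ meets both $D_1+B(0,r)$ and $D_2+B(0,r)$.*

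**Proof.** Put $\eta=e^{-d}$ and fix an $\eta$-net $U$ of the unit sphere with at most $(3/\eta)^d$ points. Let $\mathcal F$ be the family of nonempty intersections of $B(0,3)$ with at most $d+3$ half-spaces $\langle u,x\rangle\le b$, where $u\in U$ and $b\in\eta\mathbb Z\cap[-4,4]$. For large $d$, we have $|\mathcal F|\le e^{2d^3}$.

For $Q'\in\mathcal F$, let $r(Q')$ be the least $s\ge0$ with $\gamma(Q'+B(0,s))\ge1/2$. A given class misses $Q'+B(0,r(Q'))$ with probability at most $2^{-4d^3}$. Since $4\log2>2$, with probability tending to $1$ both classes meet all these sets. Assume that they do.

Let $Q$ be as in the statement, described by unit normals $u$ and offsets $b$. The complement of $B(0,3)$ has measure at most $e^{-2d}$, so $Q$ meets this ball and every offset is at least $-3$. Discard the constraints with $b>3$. Replace each remaining pair $(u,b)$ by $(u',b')$, where $u'\in U$, $\|u-u'\|\le\eta$ and $b'\in\eta\mathbb Z\cap[b-5\eta,b-4\eta]$. Intersecting with $B(0,3)$ gives a set $Q'\subseteq Q$.

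A point of $Q\cap B(0,3)$ outside $Q'$ lies in one of the slabs $b-8\eta\le\langle u,x\rangle\le b$. Hence, for large $d$,
$$\gamma(Q')\ge\gamma(Q)-e^{-2d}-8(d+3)\sqrt d\,e^{-d}\ge e^{-r^2d/2}.$$
Thus $Q'\in\mathcal F$, and $r(Q')\le r$ by (F1). □

**Theorem 1.** *For all large $d$, there is a dataset $D\subset\mathbb R^d$ with two labels, $8d^3$ points and $\delta(D)=\sqrt2+o(1)$ such that, for every $r\in(0,1]$:*

1. *Every simplicial classifier with margin $r$ on $D$ has size at least $e^{r^2d/2}/(d+5)$.*
2. *If a simplicial classifier on $K$ labels $D$ correctly and is robust to attacks of size $r$, then the set of points that have a label has $\gamma$-measure at most $6e^{-r^2d/2}\operatorname{size}K$.*

**Proof.** By (F2) and (F3), we can choose $D$ satisfying Lemma 1, with all pairwise distances $\sqrt2+o(1)$ and $0\in\operatorname{conv}D$. Put $N=\operatorname{size}K$.

(1) Cover each maximal simplex by its two parts $\{f_1\ge f_2\}$ and $\{f_2\ge f_1\}$. Each part is an intersection of at most $d+2$ half-spaces. The first misses $D_2+B(0,r)$ and the second misses $D_1+B(0,r)$. By Lemma 1,
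$$\gamma(|K|)\le4Ne^{-r^2d/2}.$$
On the other hand, the convex set $|K|$ contains $\operatorname{conv}D+B(0,r)$, and therefore $B(0,r)$. It has at most $(d+1)N$ facets, each supported by a hyperplane at distance at least $r$ from the origin. So
$$1-\gamma(|K|)\le(d+1)Ne^{-r^2d/2}.$$
Adding the two inequalities gives the claim.

(2) The points of a maximal simplex with a given label $\ell\in\{0,1,2\}$ form an intersection of at most $d+3$ half-spaces. This set misses $D_i+B(0,r)$ for $i\in\{1,2\}\setminus\{\ell\}$. Apply Lemma 1 to each of these $3N$ sets. □

## 4. Small Networks with a Given Margin

We first show that it is enough to construct real-valued scores on a linear image of the data.

**Lemma 2.** *Let $A:\mathbb R^d\to\mathbb R^t$ be linear and surjective, with $t+k^2\le d$. Let $K$ triangulate a convex polytope $P\subset\mathbb R^t$, and let $f_1,\dots,f_k$ be affine on its simplices. Suppose that, for all $\ell$ and $p\in D_\ell$, the set $A(B(p,r))$ lies in the interior of $P$, and that $f_\ell>f_i$ on it for all $i\ne\ell$. Then there is a one-hot network of size at most $(3d)^{k^2}\operatorname{size}K$ that equals $e_\ell$ on $B(p,r)$ for all $\ell$ and $p\in D_\ell$.*

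**Proof.** Put $\nu=\binom k2$. Take a simplex $\Sigma$ of dimension $d-t-\nu$, orthogonal to $P$, whose barycenter is an interior point of $P$. The joins of the simplices of $K$ with the facets of $\Sigma$ triangulate $\operatorname{conv}(P\cup\Sigma)$. This multiplies the size by at most $d$. Extend $f$ by $0$ at the new vertices. Extend $A$ by independent linear coordinates, scaled by a small constant. By compactness the hypotheses persist, so we may assume that $t=d-\nu$.

Scale $f$ so that the gaps $f_\ell-f_i$ in the hypothesis exceed $3$. Introduce a coordinate $y_{i\ell}$ for each pair $i<\ell$. For large $Y$, cut $P\times[-Y,Y]^\nu$ along the graphs
$$y_{i\ell}+f_i(x)-f_\ell(x)=\pm1.$$
Over each maximal simplex $\sigma$ we obtain $3^\nu$ polytopes, each combinatorially equivalent to $\sigma\times[0,1]^\nu$. By (F4), this complex has a triangulation with at most $(3d)^\nu$ maximal simplices over each $\sigma$.

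At a vertex, say that $i$ beats $\ell$ if $y_{i\ell}+f_i-f_\ell>0$, and that $\ell$ beats $i$ otherwise. Give the vertex the label that beats all others, or $0$ if there is none. Let $p\in D_\ell$, $x\in A(B(p,r))$ and $\|y\|_\infty\le1$. For each pair containing $\ell$, the point $(x,y)$ lies strictly beyond both graphs, on the side where $\ell$ wins. So every vertex of a cell containing $(x,y)$ has label $\ell$.

Finally, complete $A$ to a linear isomorphism whose last $\nu$ coordinates have absolute value at most $1$ on all the balls, and pull the network back. The total factor is at most $d(3d)^\nu\le(3d)^{k^2}$. □

For very small margins, a random projection and a grid are enough.

**Proposition 1.** *If $t\ge1$, $t+k^2\le d$ and $\rho\le n^{-2/t}/(6\sqrt d)$, then $\mathcal S_k(n,d,\rho)\le(3d)^{k^2}(2n+1)^t\,t!$.*

**Proof.** Let $A$ be a $t\times d$ standard Gaussian matrix. For $z\ne0$, the event $\|Az\|_\infty\le n^{-2/t}\|z\|$ has probability at most $n^{-2}$. So we can choose a surjective $A$, of operator norm at most $3\sqrt d$, for which this event fails for all differences of distinct data points.

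The cube with center $Ap$ and half-side $3\sqrt d\,\rho\delta$ contains $A(B(p,\rho\delta))$, and cubes with different labels are disjoint. Their facet hyperplanes cut a larger box into at most $(2n+1)^t$ boxes. Triangulate these by (F4). Give a vertex the value $e_\ell$ if it lies in a cube with label $\ell$, and the value $0$ if it lies in no cube. Now apply Lemma 2. □

### Networks That Match the Lower Bound

The construction has three steps. A grid in few dimensions locates the attacked data point roughly. A linear program then locates it to within slightly less than $\delta/\sqrt2$, and this step accounts for almost all the simplices. At that accuracy, linear scores determine the label.

We first fix the parameters. Scale the data so that $\delta(D)=1$, fix $\varepsilon\in(0,1/2)$, and put
$$J=\rho^2d,\qquad h=J^{1/32},\qquad a=(1+\varepsilon)\sqrt J.$$
Until the end of the proof of Theorem 2, we assume that $\log n\le h$, that $\rho$ is small in terms of $\varepsilon$, and that $J$ is large in terms of $\varepsilon$ and $k$. Asymptotic notation refers to $J\to\infty$, with constants depending only on $\varepsilon$.

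Let $g=\lceil\varepsilon^{-2}\rceil$ and $m=gm'$, and let $\mu$ be the expected maximum of $m'$ independent standard Gaussians. Since $\mu\sim\sqrt{2\log m'}$, we can fix $m'$, depending only on $\varepsilon$, so that $\mu^2\ge2(1-\varepsilon)\log(m+1)$ and $\mu/\sqrt m\le\varepsilon/1000$. Put
$$j=\lceil2(1+\varepsilon)^4a^2/\mu^2\rceil,\qquad t_1=\lceil100a^2/h^2\rceil,\qquad t_2=mj.$$
Then $j$ and $t_2$ have order $J$, and
$$j\log(m+1)\le\frac{(1+\varepsilon)^6}{1-\varepsilon}J+O(1),\qquad\frac a{\sqrt{t_2}}\le\frac\varepsilon{1000}.\tag{1}$$
As $\rho$ is small and $J$ is large, $t_1+t_2\le\varepsilon^2d/4$ and $t_1+t_2+k^2\le d$.

Let $\Pi\subset\mathbb R^{t_2}$ be the product of $j$ copies of the simplex in $\mathbb R^m$ spanned by the standard basis vectors and $-(1,\dots,1)/\sqrt m$. It is a simple polytope with $(m+1)^j$ vertices. Its support function $F(y)=\max_{c\in\Pi}\langle c,y\rangle$ satisfies
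$$c_m\|y\|_1\le F(y)\le\sqrt j\,\|y\|\tag{2}$$
for some $c_m>0$, because the simplex has unit vertices and contains the origin in its interior.

Let $E=\{p-q:p,q\in D,\ \|p-q\|\le h\}$ and $Z=\operatorname{conv}E$. Let $W$ be the set of averages of $\lceil h^6\rceil$ elements of $E$, with repetitions allowed. Then $E\subseteq W\subseteq Z=-Z$ and $\log|W|=O(h^7)$.

**Lemma 3.** *There is a linear surjection $A=(A_1,A_2):\mathbb R^d\to\mathbb R^{t_1}\times\mathbb R^{t_2}$ with the following properties, where $\|z\|_*^2=\|z\|^2+\|A_2z\|^2/t_2$.*

1. *$\|Au\|\le a$ whenever $\|u\|\le\rho$.*
2. *All differences $z,z'$ of data points satisfy $\|A_1z\|\ge\frac12\sqrt{t_1}\|z\|$, $\|A_2z\|_\infty\le3\sqrt h\|z\|$, and*
$$|\langle A_2z,A_2z'\rangle/t_2-\langle z,z'\rangle|\le h^{-2}\|z\|\|z'\|.$$
3. *Each $z\in Z$ has $\|z\|_*\le2h$ and is the mean of a random $w\in W$ with $\mathbb E\|w-z\|_*^2\le4h^{-4}$.*
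4. *$F(A_2z+u)\ge j\mu\|z\|-\varepsilon a\sqrt j-O(J/h)$ for all $z\in2Z$ and $\|u\|\le a$.*

**Proof.** Take $A$ standard Gaussian, so that it is almost surely surjective. By (F2), item 1 fails with probability at most $e^{-\varepsilon^2d/8}$. By (F2) and polarization, item 2 fails with probability
$$O\big(n^2e^{-\Omega(t_1)}+n^2t_2e^{-9h/2}+n^4e^{-\Omega(t_2/h^4)}\big)=o(1).$$

Item 2 gives $\|z\|_*\le2h$ on $E$, and hence on $Z$. Write $z\in Z$ as the mean of a distribution on $E$ and average $\lceil h^6\rceil$ independent samples. This proves item 3.

For item 4, split each of the $j$ blocks of coordinates into $g$ groups of size $m'$. Let $F_0(y)$ be the sum of the maxima of all these groups, divided by $g$. Then $F_0\le F$, the function $F_0$ is positively homogeneous, and its Lipschitz constant is at most $\sqrt{j/g}\le\varepsilon\sqrt j$. For $w\in W$, the mean of $F_0(A_2w)$ is $j\mu\|w\|$. By (F2), with failure probability at most $|W|e^{-\Omega(h^{28})}=o(1)$,
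$$F_0(A_2w)\ge j\mu\|w\|-J/h\qquad\text{for all }w\in W.$$
By item 3, every $z\in Z$ has some $w\in W$ with $\|z-w\|_*\le2h^{-2}$. So the inequality extends to $Z$, and by homogeneity to $2Z$, with error $O(J/h)$. Adding $u$ changes $F_0$ by at most $\varepsilon a\sqrt j$. □

We fix this map $A$. The next lemma gives the rough location.

**Lemma 4.** *There are a triangulation $K_1$ of a box $X\subset\mathbb R^{t_1}$, of size $e^{o(J)}$, a convex function $G_1$ whose domains of linearity are the maximal simplices of $K_1$, and a map $\Phi:X\to\mathbb R^d$ affine on those simplices, with the following property. For $p\in D$, the ball $B(A_1p,a)$ lies in the interior of $X$, and any vertices $v,v'$ of a simplex meeting this ball satisfy*
$$p-\Phi(v)\in Z,\qquad\|\Phi(v)-\Phi(v')\|\le h^{-2}.$$

**Proof.** Put $\omega=a/(nJ)$. On each coordinate axis, mark the multiples of $\omega$ within $2a$ of the corresponding coordinate of some $A_1p$. There are at most $5n^2J$ marks per axis, and they define a grid of boxes filling a box $X$. This is the regular subdivision given by the heights $\|v\|^2$. A small generic perturbation of the heights refines it to a regular triangulation $K_1$ and provides $G_1$ [21]. Each box contains at most $t_1!$ maximal simplices, so
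$$\operatorname{size}K_1\le(5n^2Jt_1)^{t_1}=e^{O(J/h)}.$$

At a vertex $v$, let $\Phi(v)$ be the mean of the points $q\in D$ with weights $\max\{0,3a-\|v-A_1q\|\}$, or $0$ if all weights vanish.

A grid box meeting $B(A_1p,a)$ has diameter $\omega\sqrt{t_1}\le a$. At its vertices, $p$ has weight at least $a$. Every $q$ of positive weight has $\|A_1(p-q)\|\le5a$, and so $\|p-q\|\le10a/\sqrt{t_1}\le h$. Thus $p-\Phi(v)\in Z$. The normalized weights at $v$ and $v'$ differ in $\ell_1$ by at most $2n\|v-v'\|/a\le2\sqrt{t_1}/J$. Hence $\|\Phi(v)-\Phi(v')\|\le2h\sqrt{t_1}/J\le h^{-2}$. □

For the second step, a *decomposition* of $y\in\mathbb R^{t_2}$ is a pair $(\lambda,s)$, where $\lambda$ is a probability vector on $W$ and $y=\sum_w\lambda_wA_2w+s$. Given heights $H_w$, let $G(y)$ be the least value of
$$\sum_w\lambda_wH_w+F(s)\tag{3}$$
over all decompositions of $y$. For $S\subseteq W$, let $\Delta(S)$ be the simplex of probability vectors supported on $S$.

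**Lemma 5.** *The heights can be chosen so that $G$ is convex and piecewise affine, and:*

1. *Every $y$ has a unique minimizing decomposition $(\lambda(y),s(y))$. On each maximal domain of linearity $C$ of $G$, this map is an affine bijection onto $\Delta(S_C)\times N_C$, where $S_C\subseteq W$ and $N_C$ is a simplicial cone on which $F$ is linear.*
2. *$\sum_C\binom{t_2}{|S_C|-1}\le(m+1)^je^{o(J)}$.*
3. *Each $S_C$ has diameter $O(h^{-2})$.*
4. *If $y=A_2z+u$, with $z\in Z$ and $\|u\|\le a$, then $F(s(y))=O(J)$ and*
$$2\Big\|z-\sum_w\lambda_w(y)w\Big\|^2\le1-\varepsilon.$$

**Proof.** Let $Y_w$ be independent Gumbel variables, so that $\Pr(Y_w\le x)=\exp(-e^{-x})$. Set
$$H_w=\eta\|w\|_*^2-\tau Y_w,\qquad\eta=J/h^3,\qquad\tau=J/h^{14}.$$

*Item 1.* For $c\in\Pi$, let $\Lambda(c)=\max_w(\langle c,A_2w\rangle-H_w)$. Let $S(c)$ be the set of maximizers, and let $N(c)$ be the normal cone of $\Pi$ at $c$. For every decomposition of $y$, the quantity (3) is at least $\langle c,y\rangle-\Lambda(c)$. Equality holds exactly when $\lambda\in\Delta(S(c))$ and $s\in N(c)$.

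The optimality condition for a concave function on $\Pi$ says that $c$ maximizes $\langle c,y\rangle-\Lambda(c)$ exactly when
$$y\in C(c):=\operatorname{conv}(A_2S(c))+N(c).$$
Consequently, $G(y)=\max_{c\in\Pi}(\langle c,y\rangle-\Lambda(c))$. This is a maximum of finitely many affine functions, and its maximal domains of linearity are the full-dimensional sets $C(c)$. For $y\in C(c)$, the minimizing decompositions are exactly the decompositions in $\Delta(S(c))\times N(c)$.

Let $c$ lie in the relative interior of an $i$-dimensional face $T$ of $\Pi$. Almost surely, for all such $c$ and $T$, the projections of the points $A_2w$, $w\in S(c)$, to the direction space of $T$ are affinely independent. Indeed, a dependence with coefficients $\alpha_w$ would force $\sum\alpha_wH_w$ to equal $\sum\alpha_w\langle c,A_2w\rangle$, which is constant on $T$. Fixing one dependence for each face and each dependent subset of $W$ leaves finitely many events of probability zero.

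Since $\Pi$ is simple, $N(c)$ is a simplicial cone spanning the orthogonal complement of that direction space. Also, $F=\langle c,\cdot\rangle$ on $N(c)$. Item 1 follows, and $C(c)$ is full-dimensional exactly when $|S(c)|=i+1$.

*Item 2.* Each vertex of $\Pi$ gives one domain. Fix a face $T$ of dimension $i\ge1$ and a set $S\subseteq W$ of $i+1$ points with affinely independent projections. Put $\phi_w(c)=(\langle c,A_2w\rangle-\eta\|w\|_*^2)/\tau$. The map $(c,x)\mapsto(x-\phi_w(c))_{w\in S}$ is an affine bijection from $\operatorname{aff}T\times\mathbb R$ to $\mathbb R^S$. By Hadamard's inequality, its Jacobian $V_S$ is at most $(4h\sqrt{t_2}/\tau)^i$.

Use this map to change variables in the density of $(Y_w)_{w\in S}$. The probability that $S=S(c)$ for some $c$ in the relative interior of $T$ is
$$\int_T\int_{\mathbb R}V_S\prod_{w\in S}e^{\phi_w(c)-x}\exp\Big(-\sum_{w\in W}e^{\phi_w(c)-x}\Big)dx\,dc
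=i!\,V_S\int_T\prod_{w\in S}\frac{e^{\phi_w(c)}}{\sum_{w'\in W}e^{\phi_{w'}(c)}}\,dc.$$
The last products sum to at most $1/(i+1)!$ over all $S$. The face $T$ is a product of simplices with edges of length at most $2$, so its volume is at most $2^i$. Hence the expected number of domains arising from $T$ is at most $\beta^i$, where
$$\beta=8h\sqrt{t_2}/\tau=O(1/h).$$

There are at most $(m+1)^j\binom{t_2}i$ faces of dimension $i$. The sum in item 2 therefore has expectation at most
$$(m+1)^j\sum_i\binom{t_2}i^2\beta^i\le(m+1)^j(1+\sqrt\beta)^{2t_2}=(m+1)^je^{o(J)}.$$
With probability at least $1/2$, the sum is at most twice this bound. With probability at least $3/4$, every $|Y_w|$ is at most $\log(8|W|)$. Fix a generic outcome with both properties. Then
$$\tau\max_w|Y_w|=O(\eta h^{-4}),\qquad\max_w|H_w|=O(J/h).\tag{4}$$

*Item 3.* Fix $c$, and let $z$ maximize $\Theta(z)=\langle c,A_2z\rangle-\eta\|z\|_*^2$ on $Z$. Strong concavity gives $\Theta(w)\le\Theta(z)-\eta\|w-z\|_*^2$ for $w\in W$. By Lemma 3(3), some $w\in W$ has $\Theta(w)\ge\Theta(z)-4\eta h^{-4}$. By (4), every $w\in S(c)$ has $\Theta(w)\ge\Theta(z)-O(\eta h^{-4})$, and so $\|w-z\|=O(h^{-2})$.

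*Item 4.* Write $s=s(y)$ and $\bar w=\sum_w\lambda_w(y)w$. Since $z\in\operatorname{conv}W$, the point $y$ has a decomposition whose second entry is $u$. Minimality, (2) and (4) give
$$F(s)\le a\sqrt j+O(J/h)=O(J).$$
Moreover, $s=A_2(z-\bar w)+u$, with $z-\bar w\in2Z$. By Lemma 3(4),
$$\|z-\bar w\|\le\frac{(1+\varepsilon)a}{\mu\sqrt j}+o(1)\le\frac1{\sqrt2(1+\varepsilon)}+o(1).$$
Finally, $(1+\varepsilon)^{-2}<1-\varepsilon$. □

The factor $2$ in the next lemma is the reason why accuracy just below $1/\sqrt2$ is enough.

**Lemma 6.** *For each label $\ell\in[\![1,k]\!]$ and each $b\in\mathbb R^d$, there is a probability vector $\pi^\ell(b)$ on $D_\ell$ such that:*

1. *$\sum_q\pi^\ell_q(b)\|q-p\|^2\le2\|p-b\|^2+\varepsilon/4$ for all $p\in D_\ell$.*
2. *$\pi^\ell(b)$ is supported within distance $3\operatorname{dist}(b,D_\ell)+3$ of $b$.*
3. *$\|\pi^\ell(b)-\pi^\ell(b')\|_1\le O(\sqrt h)\,\|b-b'\|$ for all $b,b'$.*

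**Proof.** Put $\theta=\varepsilon/(4\log(n+1))$ and write $\bar q=\sum_q\pi_qq$. Let $\pi=\pi^\ell(b)$ minimize the strictly convex function
$$\sum_q\pi_q\|q-b\|^2+\|\bar q-b\|^2+\theta\sum_q\Big(\pi_q+\frac1n\Big)\log\Big(\pi_q+\frac1n\Big).$$
Set $y=\bar q-b$ and $V=\sum_q\pi_q\|q-b\|^2$. The partial derivatives of the last term differ by at most $\varepsilon/4$. So, for $q$ in the support and $p\in D_\ell$, optimality gives
$$\|q-b\|^2+2\langle y,q-b\rangle\le\|p-b\|^2+2\langle y,p-b\rangle+\varepsilon/4.\tag{5}$$
Averaging over $q$, we obtain
$$V+2\|y\|^2\le\|p-b\|^2+2\langle y,p-b\rangle+\varepsilon/4.\tag{6}$$
Item 1 follows because $\sum_q\pi_q\|q-p\|^2=V-2\langle y,p-b\rangle+\|p-b\|^2$.

Now take $p\in D_\ell$ nearest to $b$, at distance $L$. As $V\ge\|y\|^2$, inequality (6) gives $(3\|y\|+L)(\|y\|-L)\le1$, so $\|y\|\le L+1$. By (5), $\|q-b+y\|\le\|p-b+y\|+1$. Hence $\|q-b\|\le L+2\|y\|+1\le3L+3$, which is item 2.

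Up to a constant, the objective depends on $b$ only through $-4\langle\bar q,b\rangle$. Its second derivative in a direction $\alpha$ with $\sum\alpha_q=0$ is at least $2\|\sum\alpha_qq\|^2+\frac\theta2\|\alpha\|_1^2$, by Cauchy–Schwarz. Adding the optimality inequalities at $b$ and $b'$ gives
$$2\|\bar q-\bar q'\|^2+\tfrac\theta2\|\pi-\pi'\|_1^2\le4\langle\bar q-\bar q',b-b'\rangle\le2\|\bar q-\bar q'\|^2+2\|b-b'\|^2.$$
Since $1/\theta=O(h)$, item 3 follows. □

We now assemble the three steps on a single triangulation.

**Theorem 2.** *For every $k\ge2$ and $\varepsilon_0>0$, there are $\rho_0,J_0>0$ with the following property. Let $D\subset\mathbb R^d$ have $n$ points and $k$ labels, and suppose that $0<\rho\le\rho_0$ and $\rho^2d\ge\max\{J_0,(\log n)^{32}\}$. Then there is a one-hot network of size at most*
$$(3d)^{k^2}e^{(1+\varepsilon_0)\rho^2d}$$
*that equals $e_\ell$ on $B(p,\rho\,\delta(D))$ for all $\ell$ and $p\in D_\ell$.*

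**Proof.** Choose $\varepsilon$ with $(1+\varepsilon)^6/(1-\varepsilon)<1+\varepsilon_0$. We verify the hypotheses of Lemma 2 for the map $A$.

*The triangulation.* For $(\xi,\zeta)\in X\times\mathbb R^{t_2}$, put $y=\zeta-A_2\Phi(\xi)$. The map $(\xi,\zeta)\mapsto(\xi,y)$ is a homeomorphism that is affine over each simplex of $K_1$. So the sets $\{\xi\in\sigma,\ y\in C\}$, with $\sigma$ maximal in $K_1$ and $C$ as in Lemma 5, are the maximal cells of a polyhedral complex. Each is affinely isomorphic to $\sigma\times\Delta(S_C)\times N_C$.

The function
$$\Gamma(\xi,\zeta)=G(\zeta-A_2\Phi(\xi))+M\,G_1(\xi)$$
is affine on these cells, and it is convex when $M$ is large. Indeed, $G_1$ bends strictly across every interior facet of $K_1$. Hence, for large $M$, the function $MG_1-\langle c,A_2\Phi\rangle$ is convex for each of the finitely many slopes $c$ of $G$. Thus $\Gamma$ is a maximum of convex functions.

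Take $\Gamma_0$ larger than $M\max G_1+\max H_w$ and larger than all values of $\Gamma$ on the sets $A(B(p,\rho))$. By (2), $P=\{\Gamma\le\Gamma_0\}$ is a convex polytope, and it contains those sets in its interior. Its intersection with a cell is given by
$$F(s)\le\Gamma_0-MG_1(\xi)-\sum_w\lambda_wH_w,$$
where the right-hand side is positive. This piece is combinatorially a product of simplices of dimensions $t_1$, $i$ and $t_2-i$, where $i=|S_C|-1$. By (F4), Lemma 4 and Lemma 5(2), a pulling triangulation $K$ of these pieces satisfies
$$\operatorname{size}K\le\operatorname{size}K_1\binom{t_1+t_2}{t_1}\sum_C\binom{t_2}{|S_C|-1}\le(m+1)^je^{o(J)}.$$
By (1), this is at most $e^{(1+\varepsilon_0)J}$.

*The scores.* To each point of $P$, attach
$$b=\Phi(\xi)+\sum_w\lambda_w(y)w,\qquad s=s(y).$$
Both are affine on each piece, and $\zeta=A_2b+s$. With $\bar q_\ell(b)=\sum_q\pi_q^\ell(b)q$, define
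$$\psi_\ell(b,s)=\frac2{t_2}\langle A_2\bar q_\ell(b),s\rangle-\sum_q\pi^\ell_q(b)\|q-b\|^2.$$
Let $f_\ell$ equal $\psi_\ell(b,s)$ at the vertices of $K$ and be affine on its simplices.

*The interpolation error.* Let $x=p+u$, with $p\in D$ and $\|u\|\le\rho$, and let $(b,s)$ be attached to $Ax$. By Lemma 4, $z=p-\Phi(A_1x)$ lies in $Z$. Also, $y=A_2z+A_2u$. By Lemma 5(4),
$$2\|p-b\|^2\le1-\varepsilon,\qquad p-b\in2Z,\qquad s=A_2(p-b)+A_2u,\qquad F(s)=O(J).\tag{7}$$

Let $\alpha_v$ be the barycentric coordinates of $Ax$ in a maximal simplex containing it, and let $(b_v,s_v)$ be attached to its vertices. Lemmas 4 and 5(3) give $\|b_v-b\|=O(h^{-2})$. Moreover, $\sum\alpha_vs_v=s$. All the $s_v$ lie in one cone on which $F$ is linear, so (2) gives
$$\sum_v\alpha_v\|s_v\|_1\le F(s)/c_m=O(t_2).\tag{8}$$

Fix $\ell$ and put $R=1+\operatorname{dist}(p,D_\ell)$. The points $b$ and $b_v$ are within distance $1$ of $p$. By Lemma 6, $\pi^\ell(b)$ and $\pi^\ell(b_v)$ are supported in $B(p,7R)$ and differ by $O(h^{-3/2})$ in $\ell_1$. Lemma 3(2), applied to the differences $q-p$, yields
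$$\|A_2(\bar q_\ell(b_v)-\bar q_\ell(b))\|_\infty=O(R/h).$$
The second term of $\psi_\ell$ changes by $O(R^2/h)$ between $b$ and $b_v$. Together with (8), this proves
$$f_\ell(Ax)=\psi_\ell(b,s)+O(R^2/h).\tag{9}$$

*Comparison of the scores.* Put $\kappa=\frac2{t_2}\langle A_2p,s\rangle-\|p-b\|^2$, which does not depend on $\ell$, and put $z_\ell=\bar q_\ell(b)-p$. Expanding the squares and using (7),
$$\begin{aligned}\psi_\ell(b,s)={}&\kappa-\sum_q\pi_q^\ell(b)\|q-p\|^2\\&+2\Big[\frac{\langle A_2z_\ell,A_2(p-b)\rangle}{t_2}-\langle z_\ell,p-b\rangle\Big]+\frac2{t_2}\langle A_2z_\ell,A_2u\rangle.\end{aligned}$$
The vector $z_\ell$ is a convex combination of data differences of length at most $7R$, and $p-b\in2Z$. By Lemma 3(2) and bilinearity, the bracket has absolute value at most $14R/h$, and $\|A_2z_\ell\|\le14R\sqrt{t_2}$. By (1), the last term has absolute value at most $28\varepsilon R/1000$. With (9), for large $J$,
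$$\Big|f_\ell(Ax)-\kappa+\sum_q\pi_q^\ell(b)\|q-p\|^2\Big|\le\frac{\varepsilon R^2}{30}.$$

If $p\in D_\ell$, then $R=1$, and Lemma 6(1) and (7) give
$$f_\ell(Ax)-\kappa\ge-(1-\varepsilon)-\frac\varepsilon4-\frac\varepsilon{30}>-1+\frac\varepsilon2.$$
If $p\notin D_\ell$, then $\|q-p\|\ge R-1\ge1$ for all $q\in D_\ell$, and $R\le2(R-1)$. Hence
$$f_\ell(Ax)-\kappa\le-(R-1)^2\Big(1-\frac{4\varepsilon}{30}\Big)<-1+\frac\varepsilon2.$$
The label of $p$ has the strictly largest score, so Lemma 2 applies. □

The main result follows by combining the two bounds.

**Theorem 3.** *Fix $k\ge2$, and let $d\to\infty$, with $n=n(d)\ge9d^3$ and $\rho=\rho(d)\in(0,1/2)$.*

1. *If $\rho\to0$ and $\rho^2d\ge(\log n)^{32}$, then*
$$\log\mathcal S_k(n,d,\rho)=(1+o(1))\,\rho^2d.$$
2. *Suppose that $n\le d^{O(1)}$. Then $\mathcal S_k(n,d,\rho)$ is polynomially bounded in $d$ if $\rho\le d^{-1/2-\alpha}$ for a fixed $\alpha>0$, and it is superpolynomial if $\rho^2d/\log d\to\infty$.*

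*Both statements remain true if arbitrary simplicial classifiers are allowed in Definition 4.*

**Proof.** Add to the dataset of Theorem 1 one distant point for each of the other $k-2$ labels, keeping $\delta$ unchanged. A classifier with margin $r=\rho\delta$ on this set, restricted to the coordinates $f_0,f_1,f_2$, has margin $r$ on the original set. For large $d$ we have $r\le1$, and $r^2d/2=(1+o(1))\rho^2d$. So its size is at least
$$e^{(1+o(1))\rho^2d}/(d+5).$$
This gives both lower bounds. In item 1, $\log d=o(\rho^2d)$, and the upper bound follows from Theorem 2. The upper bound in item 2 follows from Proposition 1 with a sufficiently large constant $t$. □

**Example 1.** *Take $k=2$ and $n=d^4$. Margin $\delta d^{-0.51}$ can always be achieved with polynomial size. Margin $\delta d^{-1/4}$ costs $e^{(1+o(1))\sqrt d}$ simplices in the worst case. By comparison, a single barycentric subdivision already produces at least $(d+1)!$ simplices.*

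## 5. Conclusions and Future Work

No choice of triangulation, subdivision or vertex values gives simplicial-map neural networks a constant relative margin at subexponential size, even on polynomially many points. Under the hypotheses of Theorem 3(1), the exponent is asymptotic to $\rho^2d$, and Gaussian data with random labels form a worst case.

Three questions remain. The first is to find the exact exponent for fixed $\rho$. The second is to close the gap between the two regimes of Theorem 3(2) and to weaken the hypothesis $\rho^2d\ge(\log n)^{32}$, whose exponent we have not optimized. The third is to determine the optimal size when a network must have margin $r$ and also be robust to attacks of size $r$ at every labelled point.

## References

1. Szegedy, C.; Zaremba, W.; Sutskever, I.; Bruna, J.; Erhan, D.; Goodfellow, I.; Fergus, R. Intriguing properties of neural networks. *arXiv* **2013**, arXiv:1312.6199.
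2. Paluzo-Hidalgo, E.; Gonzalez-Diaz, R.; Gutiérrez-Naranjo, M.A.; Heras, J. Simplicial-Map Neural Networks Robust to Adversarial Examples. *Mathematics* **2021**, *9*, 169.
3. Paluzo-Hidalgo, E.; Gonzalez-Diaz, R.; Gutiérrez-Naranjo, M.A.; Heras, J. Optimizing the Simplicial-Map Neural Network Architecture. *J. Imaging* **2021**, *7*, 173.
4. Paluzo-Hidalgo, E.; Gonzalez-Diaz, R.; Gutiérrez-Naranjo, M.A. Trainable and Explainable Simplicial Map Neural Networks. *arXiv* **2023**, arXiv:2306.00010.
5. Kim, Y.; Moon, C.; Yun, C. The Cost of Robustness: Tighter Bounds on Parameter Complexity for Robust Memorization in ReLU Nets. *arXiv* **2025**, arXiv:2510.24643.
6. Egosi, A.; Yehudai, G.; Shamir, O. Logarithmic Width Suffices for Robust Memorization. In Proceedings of COLT, 2025.
7. Khoury, M.; Hadfield-Menell, D. On the Geometry of Adversarial Examples. *arXiv* **2018**, arXiv:1811.00525.
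8. Li, B.; Jin, J.; Zhong, H.; Hopcroft, J.E.; Wang, L. Why Robust Generalization in Deep Learning is Difficult: Perspective of Expressive Power. *arXiv* **2022**, arXiv:2205.13863.
9. Moshkovitz, M.; Yang, Y.-Y.; Chaudhuri, K. Connecting Interpretability and Robustness in Decision Trees through Separation. *arXiv* **2021**, arXiv:2102.07048.
10. Bubeck, S.; Sellke, M. A Universal Law of Robustness via Isoperimetry. *arXiv* **2021**, arXiv:2105.12806.
11. Shafahi, A.; Huang, W.R.; Studer, C.; Feizi, S.; Goldstein, T. Are adversarial examples inevitable? *arXiv* **2018**, arXiv:1809.02104.
12. Panigrahy, R.; Talwar, K.; Wieder, U. Lower Bounds on Near Neighbor Search via Metric Expansion. In Proceedings of FOCS, 2010.
13. Andoni, A.; Indyk, P.; Laarhoven, T.; Razenshteyn, I.; Schmidt, L. Practical and Optimal LSH for Angular Distance. In Proceedings of NIPS, 2015.
14. Andoni, A.; Razenshteyn, I. Optimal Data-Dependent Hashing for Approximate Near Neighbors. In Proceedings of STOC, 2015.
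15. Candès, E.J.; Tao, T. Decoding by Linear Programming. *IEEE Trans. Inf. Theory* **2005**, *51*, 4203–4215.
16. Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle* **1980–1981**, exposé 5.
17. Gusakova, A.; Kabluchko, Z.; Thäle, C. The β-Delaunay tessellation II: The Gaussian limit tessellation. *Electron. J. Probab.* **2022**, *27*.
18. Ledoux, M. *The Concentration of Measure Phenomenon*; American Mathematical Society, 2001.
19. Davidson, K.R.; Szarek, S.J. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1; North-Holland, 2001.
20. Wendel, J.G. A problem in geometric probability. *Math. Scand.* **1962**, *11*, 109–111.
21. De Loera, J.A.; Rambau, J.; Santos, F. *Triangulations: Structures for Algorithms and Applications*; Springer, 2010.
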